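\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large \bf A Short Proof of a Corrected Bistability Theorem\\ for Games with Nonlinear Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Park, Bizyaeva, Kawakatsu, Franci, and Leonard states that, in two-strategy games with nonlinear opinion dynamics, growing attention creates two stable equilibria through a pitchfork bifurcation, which a payoff bias unfolds. We give a short proof of a corrected form of this theorem. The idea is to solve for the bias that sustains a given collective opinion. The solution is one odd scalar function: its level sets give the equilibria, its slope gives their stability, and its convexity counts them. No center manifold, singularity theory, or bifurcation theorem is used. The result is local. It assumes that a real, simple, leading eigenvalue crosses zero transversally and that an explicit cubic coefficient is positive. For the unfolding, the bias is small along a fixed direction that is not orthogonal to the critical left eigenvector. The original statement omits the cubic condition. We show that the condition is automatic when payoffs do not penalize matching strategies, and that the statement is false without it. We also correct the formula for the dependence of the threshold on payoffs.
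\end{abstract}

\section{Introduction} \label{sec:intro}
Agents who reciprocate can maintain cooperation in games where payoffs alone favor defection \cite{Axelrod}. Park et al.\ \cite{Park} modeled this effect by coupling a repeated game to the nonlinear opinion dynamics of \cite{BFL}. Their main result, \cite[Theorem~2]{Park}, concerns games with two strategies. It says that the neutral state loses stability at a critical level of attention, that two stable states branch from it, and that one number computed from the payoffs decides which of them a bias favors.

Our first contribution is a short proof. We prescribe a weighted average $s$ of the opinions and the attention $u$, and ask which bias $B(s,u)$ holds the group at rest there. The implicit function theorem provides $B$. The equilibria under a bias $b$ then correspond to the solutions of $B(s,u)=b$, an exact equation whose left side is odd in $s$ and does not involve $b$. A single argument about a convex function of one variable gives the pitchfork, its unfolding, and the stability of the branches.

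Our second contribution is to repair the statement, which is false as printed in three respects. The pitchfork can be subcritical, so a sign condition on a cubic coefficient $\kappa$ is needed. The threshold need not occur at positive attention, so its occurrence must be assumed. Finally, the formula for its derivative has the wrong denominator. We give counterexamples for all three points. With these repairs we prove every part of the theorem, for directed or undirected graphs, and we give the clause on unfolding a precise local meaning.

The proof in \cite{Park} expands a Lyapunov--Schmidt reduction, applies the recognition theorem for the pitchfork \cite{GS}, and invokes the center manifold theorem. The proofs we know for related models also rest on that reduction and on the theory in \cite{GS}. They obtain stability from a further theorem of \cite{GS}, as in \cite{Cascades}, and treat inputs by unfolding theory, as in \cite{Multi,Thota,Graphon}. Among these, \cite{Thota} already states a cubic sign condition for its own model, and \cite{Graphon} scales the input along a fixed direction, as we do.

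Our ingredients are classical. Using the amplitude as a parameter, and relating the critical eigenvalue to the slope of a branch, are ideas of Crandall and Rabinowitz \cite{CR71,CR73}. Eliminating variables through a bordered system is a known variant of Lyapunov--Schmidt reduction \cite{JS}. Elementary root counts for reduced equations appear in \cite[Ch.~6]{CH}, and steady-state characteristics determine multistability in monotone systems \cite{AS}. The simplification here comes from bordering with the bias vector itself. This keeps the odd symmetry of the reduced function when the system is biased, so that convexity can replace the recognition and unfolding theorems. The linear computations and the use of the Perron--Frobenius theorem follow \cite{Park}.

The model and our tools are in \S\ref{sec:model}. We state the theorem and apply it to two games in \S\ref{sec:analysis}, give the counterexamples in \S\ref{sec:examples}, and conclude in \S\ref{sec:final}. The Appendix contains the proof.

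\section{Opinion Dynamics in Games} \label{sec:model}
Each of $N_a$ agents holds an opinion $z_i\in\mathbb R$, which is positive if the agent prefers strategy~1 and negative if it prefers strategy~2. The agents observe one another over a simple graph with adjacency matrix $A$, and play over a simple graph with adjacency matrix $\hat A$. Either graph may be directed. The system studied in \cite[Eq.~(10)]{Park} is
\begin{equation} \label{eq:model}
\dot z = F(z,u)+c,
\end{equation}
where
\begin{align*}
F(z,u) &= d\big(-z+uS(\alpha z)+uAS(\gamma z)\\
&\qquad\quad+\tfrac14 p\hat A\tanh(\eta^{-1}z)\big),\\
c &= \tfrac14 d\,p^\perp\hat A\mathbf 1+d(b_1-b_2)\mathbf 1 .
\end{align*}
Here $u>0$ is the attention, $d,\eta>0$, and $\alpha,\gamma\ge0$. Scalar functions and powers act on vectors entrywise. The function $S$ is odd and $C^3$, with $S'(0)>0$ and $S'''(0)=-2$. The payoff matrix $(p_{jl})$ enters through
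\begin{align*}
p&=p_{11}-p_{12}-p_{21}+p_{22},\\
p^\perp&=p_{11}+p_{12}-p_{21}-p_{22},
\end{align*}
and $b_1,b_2$ are constant payoffs. Thus $p$ measures the reward for matching an opponent. We call $c$ the \emph{bias}.

\subsection{Linearization at the Neutral State}
We call an eigenvalue of a real matrix \emph{leading} if it is real and algebraically simple, and every other eigenvalue has smaller real part. Write $J(z,u)=D_zF(z,u)$. Then
\begin{align*}
J(0,u)&=d\big((u\alpha S'(0)-1)I+M(u)\big),\\
M(u)&=u\gamma S'(0)A+\tfrac14\eta^{-1}p\hat A .
\end{align*}

\begin{assumption} \label{as:main}
For each $u$ in an open interval $\mathcal I\subset(0,\infty)$, the matrix $M(u)$ has a leading eigenvalue $\zeta_{max}(u)$. Its right and left eigenvectors $v,w$, scaled so that $w^Tv=1$, satisfy $\alpha+\gamma w^TAv>0$. The leading eigenvalue
\begin{equation} \label{eq:mu}
\mu(u)=d\big(u\alpha S'(0)-1+\zeta_{max}(u)\big)
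\end{equation}
of $J(0,u)$ takes both signs on $\mathcal I$.
\end{assumption}

The hypothesis $\gamma S'(0)w^TAv>0$ of \cite{Park} implies our inequality. That paper does not specify a range of $u$, and the choice of $\mathcal I$ covers both a local and a global reading. The change of sign only says that there is a threshold in $\mathcal I$. If $\alpha>0$ and $\mathcal I=(0,\infty)$, it suffices that $J(0,0)$ be Hurwitz, because $\operatorname{tr}M(u)=0$ gives $\zeta_{max}\ge0$ and hence $\mu(u)\to\infty$.

\subsection{Tools}
Besides calculus and the implicit function theorem, we use three standard facts. ``Stable'' always means locally exponentially stable.

\textbf{(F1)} If a real matrix has a leading eigenvalue, then so do all nearby real matrices. Locally, this eigenvalue and its eigenvectors $v,w$, with $w^Tv=1$, can be chosen to depend smoothly on the matrix. The derivative of the eigenvalue in a direction $Y$ is $w^TYv$. (See \cite{GLO}; the eigenvalue stays leading by continuity of the spectrum.)

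\textbf{(F2)} An equilibrium of a $C^1$ vector field is stable if all eigenvalues of its Jacobian have negative real part, and unstable if one has positive real part \cite[Ch.~4]{Khalil}.

\textbf{(F3)} The spectral radius of a nonnegative matrix is an eigenvalue with nonnegative right and left eigenvectors. They are positive if the matrix is irreducible \cite[Ch.~8]{HJ}.

\section{Bistability Analysis of 2-Strategy Games} \label{sec:analysis}
The parts of the following theorem are numbered as in \cite[Theorem~2]{Park}.

\begin{theorem}[Bistability in games] \label{thm:main}
Under Assumption~\ref{as:main}, $\mu$ has exactly one zero $u^*\in\mathcal I$. Take $v,w$ at $u=u^*$, and define
\begin{align}
\tau&=dS'(0)(\alpha+\gamma w^TAv)>0, \nonumber\\
\kappa&=\frac d3\,w^T\Big(u^*\alpha^3I+u^*\gamma^3A+\frac{p}{4\eta^3}\hat A\Big)v^{3}, \label{eq:kappa}\\
b&=w^Tc=\big\langle w,\tfrac14 d\,p^\perp\hat A\mathbf 1+d(b_1-b_2)\mathbf 1\big\rangle. \nonumber
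\end{align}

\textbf{i)} For $c=0$ and $u\in\mathcal I$, the origin is stable if $u<u^*$ and unstable if $u>u^*$. The threshold satisfies
\begin{equation} \label{eq:dudp}
\frac{\partial u^*}{\partial p}=-\frac{w^T\hat Av}{4\eta S'(0)(\alpha+\gamma w^TAv)}.
\end{equation}
Now suppose $\kappa\ne0$, fix a vector $e$ with $w^Te=1$, and consider the biases $c=be$. There are $\delta,\bar b>0$ and a neighborhood $\mathcal N$ of the origin such that, for $|u-u^*|<\delta$ and $|b|<\bar b$, the equilibria of \eqref{eq:model} in $\mathcal N$ are as follows.

\emph{(a) Pitchfork.} Let $\kappa>0$ and $b=0$. For $u\le u^*$ the origin is the only equilibrium. For $u>u^*$ there are exactly two more, $\pm z(u)$. Both are stable and continuous in $u$, and they leave the origin tangent to the span of $v$:
\begin{equation} \label{eq:branch}
z(u)=\sqrt{\tau(u-u^*)/\kappa}\;\big(v+o(1)\big)\quad\text{as } u\downarrow u^*.
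\end{equation}

\emph{(b) Unfolding.} Let $\kappa>0$ and $b\ne0$. For each $u$, exactly one equilibrium has $b\,w^Tz>0$, and it is stable and continuous in $u$. All others have $b\,w^Tz<0$. There is $u_b\in(u^*,u^*+\delta)$ such that these others number $0$, $1$, or $2$ according as $u<u_b$, $u=u_b$, or $u>u_b$. When there are two, one is stable and one is unstable. The value $u_b$ increases with $|b|$ and tends to $u^*$ as $b\to0$.

\emph{(c) Failure of bistability.} Let $\kappa<0$. For $u>u^*$ every equilibrium in $\mathcal N$ is unstable.

\textbf{ii)} If $M(u^*)$ is nonnegative and irreducible, we may take $v>0$ and choose $\mathcal N,\delta,\bar b$ so that, at each of these equilibria, every $z_i$ has the sign of $w^Tz$. Thus all agents prefer the same strategy at each nonzero equilibrium.

\textbf{iii)} If $w^TA=\lambda w^T$ and $w^T\hat A=\hat\lambda w^T$, then\footnote{In \cite{Park}, $v$ and $w$ are taken to be eigenvectors of both matrices, with the words ``left'' and ``right'' exchanged. The literal reading also implies our hypothesis. It makes $v$ a left eigenvector of $M(u^*)$, with eigenvalue $v^TM(u^*)v/v^Tv=\zeta_{max}$, so $v$ is a multiple of $w$.}
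\[
u^*=\frac{1-\frac14\eta^{-1}p\hat\lambda}{S'(0)(\alpha+\gamma\lambda)},\quad
b=d\big(\tfrac14p^\perp\hat\lambda+b_1-b_2\big)\langle w,\mathbf 1\rangle .
\]

\textbf{iv)} If $p\ge0$, then $\kappa>0$.
\end{theorem}

\begin{remark}
Every bias with $w^Tc\ne0$ has the form $be$, and varying $b$ amounts to scaling $p^\perp,b_1,b_2$ by a common factor. For $c=0$ one may take $e=v$. Part (b) makes precise how $b$ sets the direction of the unfolding: the branch that persists through the threshold lies on the side of $bv$. When $c\ne0$ but $b=0$, \cite{Park} names no direction. Its remaining assertion, that \eqref{eq:model} is an unfolding, holds by definition \cite[Ch.~III]{GS}, since \eqref{eq:model} is smooth in $c$ and is the symmetric system at $c=0$.
\end{remark}

\begin{remark} \label{rem:degenerate}
If $\kappa=0$, the bifurcation is degenerate and terms beyond third order decide stability. The following holds for every value of $\kappa$. For $c=0$, the nonzero equilibria near $(0,u^*)$ form two symmetric branches tangent to $v$, along which $u=U(s)$ for an even $C^2$ function $U$ of $s=w^Tz$. They are stable where $sU'(s)>0$ and unstable where $sU'(s)<0$, and part~ii) applies to them.
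\end{remark}

We illustrate the theorem on the two games treated in \cite{Park}. In both, $S=\tanh$, $\gamma>0$, and strategy~1 is cooperation.

\textbf{Prisoner's dilemma: }
For two agents, let $A=\hat A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $q=p/(4\eta)$, so that $M(u)=(u\gamma+q)A$. If $q<1$ and $\gamma+\alpha q>0$, Assumption~\ref{as:main} holds on $\mathcal I=\{u>0: u\gamma+q>0\}$, with $v=\mathbf 1$, $w=\frac12\mathbf 1$, and
\begin{equation} \label{eq:two}
u^*=\frac{1-q}{\alpha+\gamma},\qquad
\kappa=\frac d3\Big(u^*(\alpha^3+\gamma^3)+\frac q{\eta^2}\Big).
\end{equation}
In the dilemma, $b_1=b_2=0$ and $b=\frac14dp^\perp<0$. If $\kappa>0$ and $|p^\perp|$ is small, mutual defection is the branch that persists, and stable mutual cooperation appears for $u>u_b$. The values $\alpha=0$, $\gamma=\eta=1$ used in \cite{Park} give $\kappa=d/3>0$.

\textbf{Public goods game: }
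Here $p=p^\perp=0$ and $b_1<b_2$. If $A$ is irreducible with spectral radius $\lambda$, Assumption~\ref{as:main} holds on $(0,\infty)$ and $u^*=1/(\alpha+\gamma\lambda)$. Part~iv) gives $\kappa>0$, and $b<0$ when $v>0$. For small $b_2-b_1$ the conclusion is the same as for the prisoner's dilemma.

\section{Counterexamples to the Original Statement} \label{sec:examples}
Throughout this section, $S=\tanh$, $\alpha=\gamma=1$, and $c=0$.

\begin{example}[Threshold]
Take the two-agent graphs above and $\eta=1$. For $p\ge0$, the hypotheses of \cite{Park} hold at every $u>0$. If $p=8$, then $\mu(u)=d(2u+1)>0$, so the origin is always unstable and there is no threshold. If $0<p<4$, then $u^*=\frac12-\frac p8$. The formula printed in \cite{Park},
\[
\frac{\partial u^*}{\partial p}=-\frac{w^T\hat Av}{4\alpha S'(0)},
\]
gives $-\frac14$, whereas \eqref{eq:dudp} gives the true value $-\frac18$.
\end{example}

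\begin{example}[Subcritical pitchfork] \label{ex:sub}
Take the same graphs with $\eta=\frac12$ and $p=-1$. For $u>\frac12$, the hypotheses of all three parts of \cite[Theorem~2]{Park} hold. Yet \eqref{eq:two} gives $u^*=\frac34$ and $\kappa=-d/6$. By part (c), no stable equilibrium emerges. As a direct check, on the invariant line $z=s\mathbf 1$ at $u=u^*$,
\[
\dot s=d\big(-s+\tfrac32\tanh s-\tfrac14\tanh 2s\big)=\tfrac d6s^3+O(s^5).
\]
\end{example}

The failure persists if the hypotheses of part~i) in \cite{Park} are required for all $u>0$.

\begin{example}[Hypotheses valid for all $u$]
Take ten agents, with $A$ the complete graph and $\hat A$ a star, and let $p=-2\eta/5$. Then $M(u)=uA-\frac1{10}\hat A$. Vectors supported on the nine leaves with zero sum have eigenvalue $-u$. The two other eigenvalues are
\[
4u\pm\sqrt{16u^2+9(u-\tfrac1{10})^2}.
\]
The larger one is leading for every $u>0$, and its derivative, which equals $w^TAv$ by (F1), is at least $4-3=1$. Since $\mu(\frac1{10})=-d/10$ and $\mu(1)>0$, Assumption~\ref{as:main} holds on $(0,\infty)$, with $u^*>\frac1{10}$. Hence $M(u^*)$ is nonnegative and irreducible, and we may take $v,w>0$. None of $u^*,v,w$ depends on $\eta$, so
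\[
\frac{3\kappa}{d}=u^*w^T(I+A)v^3-\frac{w^T\hat Av^3}{10\eta^2}
\]
is negative for small $\eta$.
\end{example}

\section{Final Remarks} \label{sec:final}
Near the threshold, and for small biases in a fixed direction with $b\neq0$, the bifurcation diagrams of \eqref{eq:model} are the level curves of one function $B$. The pitchfork is its zero level, and the unfolded diagrams are the neighboring levels. The argument uses only that the vector field is odd and $C^3$, that the bias is additive, that a leading eigenvalue crosses zero transversally, and that the cubic coefficient is positive. It therefore applies to other opinion models with these properties. It gives no information about large biases or about equilibria far from the origin.

\appendix
\noindent{\em Proof of Theorem~\ref{thm:main}:}
\textbf{i)} By (F1) and \eqref{eq:mu}, with $v,w$ taken at $u$,
\[
\frac{\partial\mu}{\partial u}=dS'(0)(\alpha+\gamma w^TAv)>0,\qquad
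\frac{\partial\mu}{\partial p}=\frac{d}{4\eta}w^T\hat Av .
\]
So $\mu$ increases through a unique zero $u^*$, and $\mu'(u^*)=\tau$. The stability of the origin follows from (F2), and \eqref{eq:dudp} follows by implicit differentiation of $\mu=0$. From now on, $v,w$ are taken at $u^*$, and $J^*=J(0,u^*)$. Thus $\ker J^*=\operatorname{span}v$ and $w^TJ^*=0$. Subscripts $s,u$ denote partial derivatives.

\smallskip
\emph{Step 1: Solve for the bias.} Given $(s,u)$, consider the equations
\begin{equation} \label{eq:clamp}
F(Z,u)+Be=0,\qquad w^TZ=s
\end{equation}
in the unknowns $(Z,B)\in\mathbb R^{N_a}\times\mathbb R$. For $(s,u)=(0,u^*)$ they have the solution $(0,0)$, at which their derivative in the unknowns is
\[
(y,t)\mapsto(J^*y+te,\;w^Ty).
\]
This map is invertible. Indeed, if it vanishes at $(y,t)$, multiplying the first component by $w^T$ gives $t=0$. Then $y\in\operatorname{span}v$, and $w^Ty=0$ gives $y=0$.

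The implicit function theorem provides an open ball $W$ centered at $0$, a number $\beta>0$, and a rectangle
\[
R=[-r,r]\times[u^*-\delta,u^*+\delta]
\]
such that, for $(s,u)\in R$, \eqref{eq:clamp} has exactly one solution $(Z,B)$ in $W\times(-\beta,\beta)$. This solution is $C^3$ in $(s,u)$. Since $F$ is odd in $z$, uniqueness makes $Z$ and $B$ odd in $s$.

Let $\mathcal N=\{z\in W:|w^Tz|<r\}$. By uniqueness again, for $|b|<\beta$ and $|u-u^*|\le\delta$, \emph{the equilibria in $\mathcal N$ are exactly the points $Z(s,u)$ with $|s|<r$ and $B(s,u)=b$.} This remains true when $r$ and $\delta$ are reduced.

\smallskip
\emph{Step 2: The slope of $B$ gives stability.} Differentiating \eqref{eq:clamp} in $s$ yields
\begin{equation} \label{eq:diff}
J(Z,u)Z_s+B_se=0,\qquad w^TZ_s=1 .
\end{equation}
At $(0,u^*)$ the unique solution of this linear system is $Z_s=v$, $B_s=0$. By (F1), for $R$ small, $J(Z(s,u),u)$ has a leading eigenvalue $\nu(s,u)$, with a continuous left eigenvector $\ell(s,u)$ that equals $w$ at $(0,u^*)$. Multiplying the first equation of \eqref{eq:diff} by $\ell^T$ gives
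\begin{equation} \label{eq:slope}
B_s=-\theta\,\nu,\qquad \theta=\frac{\ell^TZ_s}{\ell^Te},\qquad\theta(0,u^*)=1 .
\end{equation}
Shrink $R$ so that $\theta$ is defined and positive on it. By (F2), \emph{an equilibrium is stable if $B_s>0$ and unstable if $B_s<0$.}

Since $Z(0,u)=0$, we have $\nu(0,u)=\mu(u)$. Hence \eqref{eq:slope} shows that $B_s(0,u)$ has the sign of $u^*-u$, and that $B_{su}(0,u^*)=-\tau$.

\smallskip
\emph{Step 3: The third derivative of $B$.} The cubic Taylor term of both $S(x)$ and $\tanh x$ is $-x^3/3$. Moreover, $w^TJ^*=0$ and $Z(s,u^*)=sv+o(s)$. Multiplying \eqref{eq:clamp} by $w^T$ therefore gives
\[
B(s,u^*)=-w^TF(Z(s,u^*),u^*)=\kappa s^3+o(s^3).
\]
So $B_{sss}(0,u^*)=6\kappa$. Shrink $R$ so that, throughout $R$, $B_{su}<0$ and $B_{sss}$ has the sign of $\kappa$.

If $\kappa<0$, then $B_s$ is even and concave in $s$. Hence $B_s(s,u)\le B_s(0,u)<0$ for $u>u^*$, which proves (c) with $\bar b=\beta$.

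\smallskip
\emph{Step 4: Count the roots.} Let $\kappa>0$. Oddness gives $B(0,u)=B_{ss}(0,u)=0$, so $B(\cdot,u)$ is strictly convex on $[0,r]$. In particular $B(r,u^*)>0$. Keeping $r$ fixed, reduce $\delta$ so that $B(r,u)>0$ for $|u-u^*|\le\delta$. Put
\[
h(u)=-\min_{0\le s\le r}B(s,u).
\]
This function is continuous. By the sign of $B_s(0,u)$, it is zero for $u\le u^*$ and positive for $u>u^*$. It is strictly increasing for $u\ge u^*$, because $B_u(s,u)=\int_0^sB_{su}<0$ for $s>0$. Set
\[
\bar b=\min\Big\{\beta,\;h(u^*+\delta),\;\min_{|u-u^*|\le\delta}B(r,u)\Big\}.
\]
For $|t|<\bar b$, strict convexity determines the roots of $B(s,u)=t$ in $0<s<r$:
\begin{itemize}
\item If $t>0$, there is exactly one, and it has $B_s>0$.
\item If $t=0$, there is none for $u\le u^*$. For $u>u^*$ there is exactly one, and it has $B_s>0$.
\item If $t<0$, there are $0$, $1$, or $2$ according as $h(u)$ is less than, equal to, or greater than $|t|$. When there are two, $B_s<0$ at the smaller and $B_s>0$ at the larger.
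\end{itemize}
The positive roots of $B=b$ are those listed for $t=b$. The negative roots are the reflections of those listed for $t=-b$, and they have the same slopes. The point $s=0$ is a root only if $b=0$. Roots with $B_s\ne0$ vary continuously with $u$, by the implicit function theorem. Defining $u_b$ by $h(u_b)=|b|$, we obtain (a) and (b) from Steps 1 and 2, except for \eqref{eq:branch}.

For \eqref{eq:branch}, let $s$ be the positive root for $t=0$. Taylor's theorem gives $\xi\in(0,s)$ with
\[
0=B_s(0,u)+\tfrac16B_{sss}(\xi,u)\,s^2 .
\]
Since $B_{sss}$ has a positive minimum on $R$, we have $s\to0$ as $u\downarrow u^*$. The same equation then gives $s^2\sim\tau(u-u^*)/\kappa$. Finally, $Z(s,u)=\int_0^sZ_s=s(v+o(1))$.

\smallskip
\textbf{ii)} By (F3) we may take $v>0$. As $Z_s(0,u^*)=v$, we can choose $R$ in Step 2 so that $Z_s>0$ on $R$. Every entry of $Z(s,u)=\int_0^sZ_s$ then has the sign of $s=w^TZ$.

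\smallskip
\textbf{iii)} Here $\zeta_{max}(u^*)=u^*\gamma S'(0)\lambda+\frac14\eta^{-1}p\hat\lambda$, and $\alpha+\gamma\lambda=\alpha+\gamma w^TAv>0$. Solving $\mu(u^*)=0$ gives the formula for $u^*$. Substituting $w^T\hat A=\hat\lambda w^T$ in $b=w^Tc$ gives the formula for $b$.

\smallskip
\textbf{iv)} If $p\ge0$, then $M(u^*)$ is nonnegative, so by (F3) we may take $v,w\ge0$. (Rescaling $v$ and $w$ with $w^Tv=1$ does not change the sign of $\kappa$.) Every term in \eqref{eq:kappa} is then nonnegative. Since $w^T(\alpha I+\gamma A)v>0$, some product $w_i(\alpha I+\gamma A)_{ik}v_k$ is positive. The corresponding product $u^*w_i(\alpha^3I+\gamma^3A)_{ik}v_k^3$ is positive as well, so $\kappa>0$. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Remark~\ref{rem:degenerate}:}
Steps 1 and 2 and the proof of ii) do not involve $\kappa$. Write $B=sH$, where $H(s,u)=\int_0^1B_s(ts,u)\,dt$ is $C^2$ and even in $s$. By Step 2, $H(0,u^*)=0$ and $H_u(0,u^*)=-\tau<0$. So the zeros of $H$ near $(0,u^*)$ form the graph of an even $C^2$ function $u=U(s)$. The nonzero equilibria are $Z(s,U(s))=s(v+o(1))$ with $s\ne0$. Along them $B_s=sH_s=-sU'(s)H_u$, which has the sign of $sU'(s)$. \hfill$\blacksquare$

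\end{document}
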